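# Lower bounds for Markov modulated fluid models with estimated null rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a positive recurrent Markov modulated fluid model in which $m$ rates are close to zero and are measured with independent Gaussian errors of size $\varepsilon$, the other parameters being known. We bound from below, at first order in $\varepsilon$, the worst-case error of every substitute for a first return probability that may be computed from the measurements. In every model, no substitute improves on the direct use of the measured rates by more than a factor $O(m^{1/4})$, and an example shows that this exponent is the best possible. If a sojourn in the $m$ phases visits a bounded number of them on average, the factor is $O(\sqrt{\log m})$. In that case, we determine the optimal error up to a constant and construct a substitute that attains it.

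**Keywords:** Markov modulated fluid models; Perturbation analysis; Null rates; Minimax lower bounds.

## 1 Introduction

When the rates of a fluid model are obtained by measurement, those close to zero are known neither in size nor in sign. One may keep the measured values, round them to zero, or try to correct the performance measures with a perturbation formula. We ask how much the best of all such procedures can achieve.

Queues with continuous input go back to Loynes [13]. Their stationary distribution under Markovian modulation was obtained by Rogers [15] and Asmussen [2], and Ramaswami [14] based its computation on first return probabilities.

The *phase* $\varphi(t)$ is a Markov chain with generator $A$ on a finite set $\mathcal S$, and $C=\operatorname{diag}(c_l:l\in\mathcal S)$ is the rate matrix. The *level* $X(t)$ is the reflection at zero of
$$Y(t)=Y(0)+\int_0^t c_{\varphi(s)}\,ds .$$
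The sign of $c_l$ partitions $\mathcal S$ into $\mathcal S_+$, $\mathcal S_0$ and $\mathcal S_-$, and matrices are partitioned accordingly. We write $\mathcal S_0=\{1,\dots,m\}$.

**Assumption 1.1.** The three sets are nonempty, $A$ is irreducible, and the drift $d=\boldsymbol\xi C\mathbf 1$ is negative, where $\boldsymbol\xi$ is the stationary vector of $A$.

This assumption is in force throughout. With $\tau_-=\inf\{t>0:Y(t)<0\}$, the first return probabilities are
$$\Psi_{ij}=\mathbb P[\tau_-<\infty,\ \varphi(\tau_-)=j\mid Y(0)=0,\ \varphi(0)=i],\qquad i\in\mathcal S_+,\ j\in\mathcal S_- .$$
Put $Q_{uv}=A_{uv}+A_{u0}(-A_{00}^{-1})A_{0v}$ for $u,v\in\{+,-\}$. Then
$$C_+^{-1}Q_{+-}+C_+^{-1}Q_{++}\Psi+\Psi|C_-^{-1}|Q_{--}+\Psi|C_-^{-1}|Q_{-+}\Psi=0. \tag{1}$$
We also need the matrices
$$U=|C_-^{-1}|(Q_{--}+Q_{-+}\Psi),\qquad K=C_+^{-1}Q_{++}+\Psi|C_-^{-1}|Q_{-+}.$$
The first is the generator of the phase at downward records, and the eigenvalues of the second have strictly negative real parts [15, 9].

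Dendievel and Latouche [7] give small rates to the phases of $\mathcal S_0$. For each fixed direction of perturbation, they construct a substitute for $\Psi$ and a first order correction. The correction is linear in the direction when all null phases migrate to the same side, and it involves a second Riccati equation otherwise. More recently, Aksamit, O'Reilly and Palmowski [1] have obtained derivatives of stationary and transient quantities, for a fixed partition of the phases. These formulas give the effect of a perturbation which is known.

Here the perturbation is estimated. Fix $i\in\mathcal S_+$ and $j\in\mathcal S_-$, and denote by $\Psi_{ij}(\gamma)$ the first return probability when the phases of $\mathcal S_0$ have rates $\gamma\in\mathbb R^m$. We know $A$, $C$ and $\varepsilon$, and we observe $\hat\gamma=\gamma+\varepsilon Z$, where $Z$ is a standard Gaussian vector. A *substitute* is any measurable function $\hat\psi(\hat\gamma)$, and the least achievable error is
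$$R(\varepsilon)=\inf_{\hat\psi}\ \sup_{\|\gamma\|_\infty\le b\varepsilon}\mathbb E\,|\hat\psi(\hat\gamma)-\Psi_{ij}(\gamma)| . \tag{2}$$
We write $\lambda_k=\log_2(k+1)$, and $b$ is any fixed number with $b\ge\sqrt{\lambda_m}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which depend neither on the model nor on $b$.

We show that $R(\varepsilon)=\varepsilon r+O(\varepsilon^2)$ with
$$\|\ell\|_2+\|w\|_2+\frac{\Lambda}{\nu}+\frac{\beta}{m^{1/4}}\ \lesssim\ r\ \lesssim\ \|\ell\|_2+\min(\Lambda,\beta),\qquad \Lambda=\sum_{k=1}^m\frac{w_k}{\sqrt{\lambda_k}} . \tag{3}$$
The quantities in (3) are defined in Sections 2 and 3, and have the following meaning:

- $\ell_k$ is the left derivative of $\Psi_{ij}$ with respect to $\gamma_k$ at $\gamma=0$;
- $w_k$ is the left derivative minus the right one, and the phases are numbered so that $w_1\ge\dots\ge w_m$;
- $\nu$ measures the mean number of distinct phases in a sojourn in $\mathcal S_0$;
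- $\varepsilon\beta$ is the order of the bias of $\Psi_{ij}(\hat\gamma)$ at $\gamma=0$.

The two sides of (3) agree up to a constant when $\nu$ is bounded. They need not agree for large $\nu$, but neither the exponent of $\nu$ nor that of $m$ in the lower bound can be reduced.

Nondifferentiability is a known obstacle to estimation, see Hirano and Porter [10]. The closest results are those of Lepski, Nemirovski and Spokoiny [12], Cai and Low [5] and Collier, Comminges and Tsybakov [6] on norms of a Gaussian mean. They give the rate $(\log m)^{-1/2}$ for $m^{-1}\sum|\theta_k|$, and the exponent $1/4$ for the Euclidean norm. We borrow from [12, 5] the use of priors with equal moments. The prior with random signs comes from signal detection [11], and deconvolution kernels go back to [17]. The functional that we meet is neither additive nor symmetric: it is an average of maxima along the paths of an arbitrary Markov chain. Our task is to identify it and to control the interactions between phases, in both bounds.

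In Section 2, we express the first order term by means of sojourns in $\mathcal S_0$. In Section 3, we analyze rounding, prove the lower bound and construct the new substitute. Section 4 deals with the stationary mean level. The examples that show sharpness are in Section 5.

## 2 Perturbation of the null rates

We need an expansion which is uniform in the direction of $\gamma$. Define
$$K_{+0}=C_+^{-1}A_{+0}+\Psi|C_-^{-1}|A_{-0},\qquad \Theta=K_{+0}(-A_{00}^{-1}),\qquad \Psi_{0-}=(-A_{00}^{-1})(A_{0-}+A_{0+}\Psi).$$
Let $h_l(x)$ be the probability that $\varphi(\tau_-)=j$ in the unperturbed model, starting from level $x\ge0$ in phase $l$. We have
$$h(x)=\begin{bmatrix}\Psi\\ \Psi_{0-}\\ I\end{bmatrix}e^{Ux}e_j,\qquad Ch'+Ah=0 . \tag{4}$$

Let $\zeta$ be the first time spent outside $\mathcal S_0$. A *sojourn* is a path $\omega=(\varphi(t):0\le t<\zeta)$. We define a finite measure $\mu$ on sojourns by
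$$\mu(B)=\sum_{k\in\mathcal S_0}(K_{+0})_{ik}\,\mathbb E\big[\mathbb 1\{\omega\in B\}\,h_{\varphi(\zeta)}(0)\mid\varphi(0)=k\big].$$
Denote by $T_k(t)$ the time spent in phase $k$ during $[t,\zeta)$, and write $T=T(0)$. For $\theta\in\mathbb R^m$, put
$$M_\omega(\theta)=\max_{0\le t\le\zeta}\langle T(t),\theta\rangle,\qquad G(\theta)=\int M_\omega(\theta)\,d\mu . \tag{5}$$
Thus $M_\omega(\theta)$ is the height at which a sojourn with rates $\theta$ ends above its lowest point. Finally, put
$$w_k=\int T_k\,d\mu=\Theta_{ik}(\Psi_{0-})_{kj},\qquad \ell_k=-\int_0^\infty(Ke^{Kx}\Theta)_{ik}\,h_k(x)\,dx .$$

**Theorem 2.1.** *Let $F(\theta)=\langle\ell,\theta\rangle-G(\theta)$. There is a constant $\kappa$, depending on the model, such that*
$$|\Psi_{ij}(\gamma)-\Psi_{ij}-F(\gamma)|\le\kappa\|\gamma\|_\infty^2\qquad\text{for all }\gamma\in\mathbb R^m .$$

**Proof.** Write $\delta=\|\gamma\|_\infty$. Since $F$ is Lipschitz and probabilities are bounded, we may assume that $\delta\le|d|/2$.

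Let $H$ be the analogue of $h$ in the perturbed model. By (4) for that model, $(C+\Gamma)H'+AH=0$, where $\Gamma=\operatorname{diag}(0,\gamma,0)$. The matrix $V=[\,C_+^{-1}\ \ \Theta\ \ \Psi|C_-^{-1}|\,]$ satisfies $VC=[\,I\ \ 0\ \ -\Psi\,]$ and, by (1), $VA=KVC$. Therefore
$$\frac{d}{dx}\big(e^{Kx}V(C+\Gamma)H(x)\big)=Ke^{Kx}V\Gamma H(x).$$
We integrate over $(0,\infty)$ and obtain the exact identity
$$\Psi_{ij}(\gamma)-\Psi_{ij}=-\sum_{k\in\mathcal S_0}\gamma_k\int_0^\infty(Ke^{Kx}\Theta)_{ik}H_k(x)\,dx-\sum_{k\in\mathcal S_0}\Theta_{ik}\gamma_kH_k(0). \tag{6}$$
It holds for every row, so that $H_l(0)=h_l(0)+O(\delta)$ for all $l\notin\mathcal S_0$.

Consider the first sum. Start the perturbed process at level $0$ in phase $k$, and let $\tau(x)$ be its first passage time below $-x$. If $g$ solves $Ag=d\mathbf 1-C\mathbf 1$, then $Y(t)+g_{\varphi(t)}+|d|t/2$ is a supermartingale. Hence $\mathbb E\tau(x)=O(1+x)$, uniformly in $\gamma$. Dynkin's formula for $h_{\varphi(t)}(x+Y(t))$, together with (4), gives
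$$|H_k(x)-h_k(x)|\le\delta\,\|h'\|_\infty\,\mathbb E\tau(x)+\mathbb P[\varphi(\tau(x))\in\mathcal S_0].$$
In $\mathcal S_0$, the running minimum decreases at speed at most $\delta$. The set of $x\in[0,x_0]$ with $\varphi(\tau(x))\in\mathcal S_0$ thus has measure at most $\delta\tau(x_0)$, and so
$$\int_0^{x_0}|H_k(x)-h_k(x)|\,dx=O\big(\delta(1+x_0)^2\big).$$
As $e^{Kx}$ decays exponentially, the first sum in (6), with its sign, equals $\langle\ell,\gamma\rangle+O(\delta^2)$.

Next, consider the second sum. For $l\notin\mathcal S_0$, the level travels between $0$ and $x$ without a change of phase with probability $\exp(-x|A_{ll}/c_l|)$. It follows that $|H_l(x)-H_l(0)|\le x|A_{ll}/c_l|$. We condition at time $\zeta$ and use $|Y(\zeta)|\le\delta\zeta$ to find
$$H_k(0)=\mathbb E\big[\mathbb 1\{Y\ge0\text{ on }[0,\zeta]\}\,h_{\varphi(\zeta)}(0)\mid Y(0)=0,\ \varphi(0)=k\big]+O(\delta).$$
The entries of $-A_{00}^{-1}$ are expected occupation times before $\zeta$. By the Markov property,
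$$\sum_k\Theta_{ik}\gamma_kH_k(0)=\int\!\!\int_0^\zeta\gamma_{\varphi(t)}\,\mathbb 1\{Y(t)=J(t)\}\,dt\,d\mu+O(\delta^2),$$
where $J(t)=\min_{t\le s\le\zeta}Y(s)$. The integrand equals $J'(t)$ for almost all $t$, and $J(\zeta)-J(0)=M_\omega(\gamma)$. This completes the proof. $\square$

**Remark 2.2.** The function $F$ is concave and positively homogeneous. It equals $\langle\ell-w,\theta\rangle$ for $\theta\ge0$ and $\langle\ell,\theta\rangle$ for $\theta\le0$. These are the cases treated in Sections 3.2 and 3.3 of [7]. For mixed signs, (5) gives a probabilistic interpretation of the coefficient in Section 3.4 of [7].

**Remark 2.3.** The proof bounds $\kappa$ in terms of $K$, $U$, $d$, $\max_{l\notin\mathcal S_0}|A_{ll}/c_l|$ and the $\infty$-norms of $\Theta$, $A_{00}^{-1}$ and $g$. There is no other dependence on $m$.

## 3 Substitutes based on estimated rates

We write $\gamma=\varepsilon\theta$ and $y=\hat\gamma/\varepsilon=\theta+Z$. For a function $\Phi$ on $\mathbb R^m$, define
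$$r(\Phi)=\inf_{\hat\Phi}\ \sup_{\|\theta\|_\infty\le b}\mathbb E|\hat\Phi(y)-\Phi(\theta)|,\qquad r=r(F).$$
By Theorem 2.1,
$$|R(\varepsilon)-\varepsilon r|\le\kappa b^2\varepsilon^2. \tag{7}$$

Let $n_\omega$ be the number of distinct phases in $\omega$. We denote by $\nu$ the smallest number $\nu\ge1$ such that
$$\int n_\omega T_k\,d\mu\le\nu\,w_k\qquad\text{for all }k,$$
and we put
$$\beta=\int\|T\|_2\,d\mu,\qquad W=\sum_kw_k .$$
For instance, $\nu$ is at most the size of the largest connected component of the transition graph restricted to $\mathcal S_0$. We have
$$\max\big(\|w\|_2,\ W/\sqrt\nu\big)\le\beta\le W\le\sqrt{\lambda_m}\,\Lambda,\qquad w_k\le\Lambda\sqrt{\lambda_k}/k . \tag{8}$$
The bound $W/\sqrt\nu\le\beta$ follows from $\|T\|_2\ge\zeta/\sqrt{n_\omega}$ and Jensen's inequality for the measure $\zeta\,d\mu/W$. The last bound holds because $w_k/\sqrt{\lambda_k}$ is nonincreasing.

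The function $M_\omega$ is convex and positively homogeneous, hence subadditive, and it is $T_k$-Lipschitz in $\theta_k$. Thus $G$ is $w_k$-Lipschitz in $\theta_k$. By the Efron–Stein inequality [4],
$$\operatorname{Var}G(\eta)\le\sum_kw_k^2\operatorname{Var}\eta_k \tag{9}$$
for any vector $\eta$ with independent components.

**Lemma 3.1.** *If the $\eta_k$ are independent, symmetric and square integrable, then*
$$0\le\mathbb EM_\omega(\theta+\eta)-M_\omega(\theta)\le\Big(\sum_kT_k^2\,\mathbb E\eta_k^2\Big)^{1/2}.$$
*If they are also identically distributed, then $\mathbb EG(\eta)\ge\beta\,\mathbb E|\eta_1|/4$.*

**Proof.** The first inequality is Jensen's. By subadditivity, the second only requires a bound on $\mathbb EM_\omega(\eta)$.

Condition on the $|\eta_k|$ and realize the sign of $\eta_k$ as that of $Z_k$. Jensen's inequality with respect to the $|Z_k|$ bounds the conditional mean of $M_\omega(\eta)$ by $\sqrt{\pi/2}\ \mathbb E\max_tB_t$, where $B_t=\sum_kT_k(t)|\eta_k|Z_k$. Put $v(t)=\mathbb EB_t^2$. For $s<t$, we have $T(s)\ge T(t)\ge0$, and so $\mathbb E(B_s-B_t)^2\le v(s)-v(t)$.

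By the Sudakov–Fernique inequality [4], of two centered Gaussian processes, the one whose increments have smaller variances has the smaller expected maximum. We compare $B_t$ with a Brownian motion at time $v(t)$ and find $\mathbb E\max_tB_t\le\sqrt{2v(0)/\pi}$. It remains to average over the $|\eta_k|$.

For the last claim, $M_\omega(\eta)\ge\max(\langle T,\eta\rangle,0)$. By symmetry and Jensen's inequality,
$$\mathbb EM_\omega(\eta)\ge\tfrac12\,\mathbb E|\eta_1|\ \mathbb E\Big|\sum_k\pm T_k\Big|$$
with independent fair signs. The last expectation is at least $\|T\|_2/\sqrt3$ by Khintchine's inequality. $\square$

### 3.1 Rounding small rates to zero

For $0\le t\le\infty$, let $s_t(y)$ be obtained from $y$ by setting to zero the components with $|y_k|\le t$. By Theorem 2.1, the worst-case error of $\Psi_{ij}(\varepsilon s_t(y))$ is $\varepsilon r_t+O(\varepsilon^2)$, where
$$r_t=\sup_{\|\theta\|_\infty\le b}\mathbb E|F(s_t(y))-F(\theta)| .$$
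The choice $t=0$ keeps the measured rates, and $t=\infty$ returns the unperturbed $\Psi_{ij}$.

**Theorem 3.2.** *We have $r_0\le\|\ell\|_2+2\beta$, and $r_t\gtrsim\beta$ for every threshold $t\in[0,\infty]$.*

**Proof.** The linear part of $F(y)$ contributes at most $\|\ell\|_2$. The bias of $G(y)$ is at most $\beta$ by Lemma 3.1, and its standard deviation is at most $\|w\|_2\le\beta$ by (9).

Let $e(\theta)=\mathbb EF(s_t(y))-F(\theta)$, so that $r_t\ge|e(\theta)|$ for $\|\theta\|_\infty\le b$. If $t\le3$, Lemma 3.1 gives
$$-e(0)\ge\tfrac14\beta\ \mathbb E\big[|Z_1|\,\mathbb 1\{|Z_1|>3\}\big].$$
If $t>3$, we consider $e(\mathbf 1)+e(-\mathbf 1)$, in which the linear terms cancel because $s_t$ is odd. Since $G(\mathbf 1)=W$, $G(-\mathbf 1)=0$ and $G(\theta)+G(-\theta)\le\sum_kw_k|\theta_k|$, we obtain
$$e(\mathbf 1)+e(-\mathbf 1)\ge W\big(1-\mathbb E|s_t(1+Z_1)|\big)\ge W\big(1-\tfrac13\mathbb E(1+Z_1)^2\big)=W/3\ge\beta/3 .\qquad\square$$

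### 3.2 A lower bound for all substitutes

We use the standard method of two priors. Let $\Pi_0$ and $\Pi_1$ be laws for $\theta$ on $[-b,b]^m$, such that the resulting laws $P_0$ and $P_1$ of $y$ are at total variation distance at most $1/2$. Let $\bar\Phi_s$ and $\sigma_s$ be the mean and standard deviation of $\Phi(\theta)$ under $\Pi_s$. Then
$$r(\Phi)\ge\tfrac14|\bar\Phi_1-\bar\Phi_0|-\max(\sigma_0,\sigma_1). \tag{10}$$
Indeed, $\int|\hat\Phi-\bar\Phi_0|\,dP_0+\int|\hat\Phi-\bar\Phi_1|\,dP_1$ is at least $|\bar\Phi_1-\bar\Phi_0|\int\min(dP_0,dP_1)$. It is also at most $\sigma_0+\sigma_1$ plus twice the worst-case error of $\hat\Phi$.

We also use the following fact. There are absolute constants $0<\alpha_1\le\alpha_2$ and, for every even $D\ge2$, two probability measures $\pi^0_D$ and $\pi^1_D$ on $[-1,1]$ with the same moments up to order $D$, such that
$$\int x^+\,d(\pi^1_D-\pi^0_D)\ge\frac{\alpha_1}D,\qquad \Big|\int f\,d(\pi^1_D-\pi^0_D)\Big|\le\frac{\alpha_2}D \tag{11}$$
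for every 1-Lipschitz function $f$. The measures are those of [5, Lemma 1]. For them, the first integral is the uniform distance from $|x|$ to the polynomials of degree at most $D$, which has order $1/D$ by Bernstein's theorem. The second bound follows from Jackson's theorem, by which $f$ is within $O(1/D)$ of such a polynomial [8].

**Theorem 3.3.** *For every model satisfying Assumption 1.1 and every $b\ge\sqrt{\lambda_m}$,*
$$r\ \gtrsim\ \|\ell\|_2+\|w\|_2+\frac{\beta}{m^{1/4}}+\frac\Lambda\nu .$$

**Proof.** We proceed in three steps.

*Step 1: the linear terms.* Let $u$ be a unit vector, with positive and negative parts $u^+$ and $u^-$. Two standard Gaussian laws with means at distance 1 are at total variation distance less than $1/2$. We apply (10) to point masses at $u^+$ and $u^-$, and then at $-u^+$ and $-u^-$. By Remark 2.2, this gives $\|\ell-w\|_2\le4r$ and $\|\ell\|_2\le4r$. Hence
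$$\|w\|_2\le8r,\qquad r(G)\le r+\|\ell\|_2\le5r. \tag{12}$$

*Step 2: random signs.* Let $\Pi_0$ be the point mass at $0$. Under $\Pi_1$, let the $\theta_k$ be independent and uniform on $\{-\delta,\delta\}$, with $\delta=m^{-1/4}$. Then
$$\int(dP_1/dP_0)^2\,dP_0=(\cosh\delta^2)^m\le e^{1/2},$$
so that the total variation distance is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. By (10), Lemma 3.1 and (9), we have $r(G)\ge\delta\beta/16-\|w\|_2$. With (12), this proves that $r\gtrsim\beta m^{-1/4}$.

*Step 3: sparse priors with equal moments.* Put
$$D_k=2\lceil\lambda_k\rceil,\qquad a_k=\tfrac14\sqrt{D_k},\qquad p=\frac{\alpha_1}{4\alpha_2\nu},\qquad k_0=\lceil\alpha_3/p^2\rceil,$$
where the absolute constant $\alpha_3$ is chosen below. Note that $a_k\le\sqrt{\lambda_k}\le b$ and $a_k/D_k\ge1/(8\sqrt{\lambda_k})$.

Under $\Pi_s$, the components of $\theta$ are independent. For $k\le k_0$, we set $\theta_k=0$. For $k>k_0$, we set $\theta_k=0$ with probability $1-p$, and with probability $p$ we draw $\theta_k/a_k$ from $\pi^s_{D_k}$.

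We first compare the laws of $y$. The density of $x+Z_k$ with respect to the law of $Z_k$ is $\sum_nx^n\mathrm{He}_n/n!$, where the Hermite polynomials $\mathrm{He}_n$ are orthogonal with squared norms $n!$. As the moments agree up to order $D_k$, the Cauchy–Schwarz inequality bounds the total variation distance between the two laws of $y_k$ by
$$\Big(\sum_{n>D_k}\frac{a_k^{2n}}{n!}\Big)^{1/2}\le\Big(\sum_{n>D_k}(e/16)^n\Big)^{1/2}\le2^{-D_k}\le(k+1)^{-2}.$$
The sum over $k>k_0\ge1$ is less than $1/2$, as required.

To compare the means of $G$, we pass from $\Pi_0$ to $\Pi_1$ one component at a time. Fix $k>k_0$, a sojourn $\omega$, and the other components of $\theta$. There are two cases.

- If all other phases of $\omega$ have rate zero, then $M_\omega(\theta)=T_k\theta_k^+$. By (11), changing the law of $\theta_k$ increases the mean of $M_\omega$ by at least $\alpha_1pT_ka_k/D_k$.
- Otherwise, $M_\omega$ is still $T_k$-Lipschitz in $\theta_k$, and its mean decreases by at most $\alpha_2pT_ka_k/D_k$.

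Under each intermediate product law, the second case has probability at most $pn_\omega$. The mean of $G$ therefore increases by at least
$$\frac{pa_k}{D_k}\int T_k(\alpha_1-2\alpha_2pn_\omega)\,d\mu\ \ge\ \frac{\alpha_1pa_kw_k}{2D_k}\ \ge\ \frac{\alpha_1p}{16}\,\frac{w_k}{\sqrt{\lambda_k}} .$$
We sum over $k>k_0$ and use $\sum_{k\le k_0}w_k\le\sqrt{k_0}\,\|w\|_2$ to obtain
$$\bar G_1-\bar G_0\ge\frac{\alpha_1p}{16}\big(\Lambda-\sqrt{k_0}\,\|w\|_2\big).$$
This also holds, trivially, if $k_0\ge m$.

Finally, by (9) and (8),
$$\sigma_s^2\le p\sum_{k>k_0}w_k^2\lambda_k\le p\Lambda^2\sum_{k>k_0}\frac{\lambda_k^2}{k^2}\lesssim\frac{p\Lambda^2}{\sqrt{k_0}}\le\frac{p^2\Lambda^2}{\sqrt{\alpha_3}} .$$
We choose $\alpha_3$ so large that $\sigma_s\le\alpha_1p\Lambda/128$. Since $p\sqrt{k_0}\le\sqrt{\alpha_3+1}$, inequality (10) gives
$$r(G)\ge\frac{\alpha_1p\Lambda}{128}-\frac{\alpha_1\sqrt{\alpha_3+1}}{64}\,\|w\|_2 .$$
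By (12), $r\gtrsim p\Lambda\asymp\Lambda/\nu$. $\square$

Theorems 3.2 and 3.3, with (8), limit the gain over the direct use of the measured rates.

**Corollary 3.4.** *Under the same assumptions, $r_0\lesssim\min\big(m^{1/4},\ \nu\sqrt{\lambda_m}\big)\,r$.* $\square$

### 3.3 A matching substitute

We smooth each $M_\omega$ and then remove the effect of the noise exactly. The amount of smoothing depends on both the sojourn and the phase.

The probability density
$$f(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4$$
is symmetric and has variance 12. The Fourier transform of $f_\rho(x)=\rho f(\rho x)$ vanishes outside $[-\rho,\rho]$, so that Bernstein's inequality [3, Chapter 11] gives $\|f_\rho^{(n)}\|_1\le\rho^n$. The function
$$\tilde f_\rho=\sum_{n\ge0}\frac{(-1/2)^n}{n!}f_\rho^{(2n)}$$
therefore satisfies $\|\tilde f_\rho\|_1\le e^{\rho^2/2}$. Its Fourier transform is that of $f_\rho$ multiplied by $e^{u^2/2}$. Consequently, its convolution with the standard Gaussian density is $f_\rho$.

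For a sojourn $\omega$, put
$$S_\omega=\sum_k\frac{T_k}{\sqrt{\lambda_k}},\qquad \rho_k^2=\frac{T_k\sqrt{\lambda_k}}{2S_\omega}.$$
These values are chosen so that
$$\sum_{k:\,T_k>0}\frac{T_k^2}{\rho_k^2}=2S_\omega^2,\qquad \sum_{l\le k}\rho_l^2\le\frac{\lambda_k}2\quad\text{for all }k. \tag{13}$$
Let $\tilde M_\omega$ be the convolution of $M_\omega$ with $\tilde f_{\rho_k}$ in each variable $k$ such that $T_k>0$. Define
$$\hat G(y)=\int\tilde M_\omega(y)\,d\mu,\qquad \hat F(y)=\langle\ell,y\rangle-\hat G(y).$$
The substitute is $\Psi_{ij}+\varepsilon\hat F(\hat\gamma/\varepsilon)$.

**Theorem 3.5.** *For every model satisfying Assumption 1.1,*
$$\sup_{\theta\in\mathbb R^m}\mathbb E|\hat F(y)-F(\theta)|\lesssim\|\ell\|_2+\Lambda .$$
*Consequently, for $b\ge\sqrt{\lambda_m}$, the optimal error $r$ equals $\|\ell\|_2+\Lambda$ up to factors that depend only on $\nu$.*

**Proof.** We first check integrability. Choose a Schwartz function whose Fourier transform is $e^{u^2/2}$ for $|u|\le\sqrt{\lambda_m}$. Each $\tilde f_{\rho_k}$ is the convolution of $f_{\rho_k}$ with that function, and so has first absolute moment $O(1+1/\rho_k)$. By (13), $|\tilde M_\omega(y)|=O(\zeta(1+\|y\|_\infty))$, with a constant that depends on $m$ only. This justifies the interchanges of integrals below.

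We have $\mathbb E\tilde M_\omega(y)=\mathbb EM_\omega(\theta+\eta)$, where the $\eta_k$ are independent, with density $f_{\rho_k}$ if $T_k>0$ and equal to zero otherwise. By Lemma 3.1 and (13),
$$0\le\mathbb E\hat G(y)-G(\theta)\le\sqrt{24}\int S_\omega\,d\mu=\sqrt{24}\,\Lambda .$$

To bound the variance, let $\hat G_k=\mathbb E[\hat G(y)\mid y_1,\dots,y_k]$. Averaging over $y_l$, for $l>k$, replaces $\tilde f_{\rho_l}$ by the probability density $f_{\rho_l}$. In $\hat G_k$, each $M_\omega$ is thus convolved with a kernel whose $L^1$ norm is at most
$$\exp\Big(\tfrac12\sum_{l\le k}\rho_l^2\Big)\le e^{\lambda_k/4}.$$
Hence $\hat G_k$ is Lipschitz in $y_k$ with constant $w_ke^{\lambda_k/4}$. The increments of the martingale $(\hat G_k)$ are orthogonal, and $e^{\lambda_k/2}\le(k+1)^{3/4}$. By (8),
$$\operatorname{Var}\hat G(y)\le\sum_kw_k^2e^{\lambda_k/2}\le\Lambda^2\sum_{k\ge1}\frac{\lambda_k(k+1)^{3/4}}{k^2}\lesssim\Lambda^2 .$$
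The linear part contributes at most $\|\ell\|_2$. The last statement follows from Theorem 3.3. $\square$

**Remark 3.6.** Once $\Psi$ is known, $\ell$ and $w$ are obtained from linear equations. For bounded $\nu$, the two special cases of [7] thus determine the order of the best possible error when the signs are unknown, and no second Riccati equation is needed to evaluate it.

## 4 Impact on the stationary mean level

For $\|\gamma\|_\infty\le|d|/2$, let $\bar X(\gamma)$ be the stationary mean level. Denote by $p_k$ the stationary probability of level zero and phase $k$ in the unperturbed model.

**Theorem 4.1.** *There are a vector $\ell^*$ and a finite measure $\mu^*$ on sojourns such that*
$$\bar X(\gamma)=\bar X(0)+\langle\ell^*,\gamma\rangle+\int M_\omega(\gamma)\,d\mu^*+o(\|\gamma\|_\infty),$$
*with weights*
$$w_k^*=\int T_k\,d\mu^*=p_k\,\mathbb E[\tau_-\mid Y(0)=0,\ \varphi(0)=k].$$
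*If $\bar X$ replaces $\Psi_{ij}$ in (2), the least achievable error is $\varepsilon r^*+o(\varepsilon)$, where $r^*$ satisfies (3) with all quantities computed from $\ell^*$ and $\mu^*$.*

**Proof.** Take a stationary phase process on the whole line, and let $N(t)$ be the vector of times spent in the null phases during $[-t,0]$. The stationary level is
$$\sup_{t\ge0}\Big(\int_{-t}^0c_{\varphi(s)}\,ds+\langle N(t),\gamma\rangle\Big).$$
It is integrable and convex in $\gamma$. By the negative drift, the supremum is attained in a random compact interval which does not depend on $\gamma$.

Given the sequence of phases, the increment of the integral between two transition epochs (time $0$ included) has a continuous law, unless all phases in between are null. For $\gamma=0$, the maximizers therefore almost surely form an interval $[t_1,t_2]$, possibly reduced to a point, which is spent in $\mathcal S_0$. Let $\omega$ be the path of the phase on $[-t_2,-t_1)$. The derivative of the supremum in the direction $\theta$ is
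$$\max_{t_1\le t\le t_2}\langle N(t),\theta\rangle=\langle N(t_1),\theta\rangle+M_\omega(\theta).$$
By convexity, the difference quotients are dominated, and we may take expectations. The convergence is uniform in the direction because $\bar X$ is convex and finite near $0$. This gives the expansion, with $\ell^*=\mathbb EN(t_1)$ and $\mu^*$ the law of $\omega$ restricted to $\{t_1<t_2\}$.

A time $s$ belongs to $[t_1,t_2]$ if and only if $X(-s)=0$ and $Y$ does not go below $Y(-s)$ during $[-s,0]$. By the Markov property, this happens together with $\varphi(-s)=k$ with probability $p_k\mathbb P[\tau_-\ge s\mid Y(0)=0,\varphi(0)=k]$. Integration over $s$ gives $w_k^*$.

The bounds on $r$ in Section 3 use only the form (5) of $G$ and the finiteness of $\int\zeta\,d\mu$. They apply to $-\bar X$, which proves the last statement. $\square$

## 5 Illustration

Take one phase $+$ with rate $1$, one phase $-$ with rate $-2$, and $m$ null phases. The phase process moves in stages, each exponential with mean 1:

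- phase $-$ is followed by phase $+$;
- phase $+$ is followed by a null phase chosen uniformly;
- a null stage is followed, with probability $q=L/(L+1)$, by a stage in a null phase chosen uniformly, and otherwise by phase $-$.

Here $\Psi=1$, $U=0$, $K=-1/2$, and $\mu$ is the law of a sojourn. We find $\ell_k=w_k=(L+1)/m$. The number $N$ of stages in a sojourn is geometric with mean $L+1$ and, by symmetry, $\nu\le\mathbb EN^2/\mathbb EN=2L+1$. Moreover, $\mathbb E\|T\|_2^2=2(L+1)+2L(L+1)/m$. With (8), we obtain
$$\Lambda\asymp\frac{L+1}{\sqrt{\lambda_m}},\qquad \beta\asymp\sqrt{L+1}\qquad\text{for }0\le L\le m. \tag{14}$$

**Case 1: short sojourns.** If $L=0$, then $F(\theta)=-m^{-1}\sum_k\max(-\theta_k,0)$, which is the functional of [5] up to a factor and a linear term. At $\gamma=0$, the use of the measured rates produces the first order bias $-\varepsilon/\sqrt{2\pi}$, whatever $m$ may be. The constant $\kappa$ does not depend on $m$, by Remark 2.3. For $b=\sqrt{\lambda_m}$, it follows from (7) that $R(\varepsilon)\asymp\varepsilon/\sqrt{\lambda_m}$ as soon as $\varepsilon\lambda_m^{3/2}$ is below an absolute constant.

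**Case 2: long sojourns.** Larger values of $L$ show that the exponents in Theorem 3.3 are sharp.

**Theorem 5.1.** *In this example, let $m\ge8$.*

1. *If $1\le L\le\sqrt m$, then $r\lesssim\ln^2m$.*
2. *If $1\le L\le m^{1/8}$, then $r\lesssim\ln^2(2L+1)/\sqrt{\ln m}$.*

*Consequently, Theorem 3.3 and Corollary 3.4 fail if $m^{1/4}$ is replaced by $m^c$ with $c<1/4$, and Theorem 3.3 fails if $\nu$ is replaced by $\nu^c$ with $c<1$.*

**Proof.** The displacement in one stage has characteristic function $1-z(u)$, where
$$z(u)=1-\frac1m\sum_k\frac1{1-\mathrm iu\theta_k},\qquad \operatorname{Re}z\ge0,\quad|z|\le2 .$$
Let $S_n$ be the random walk with these steps. We use the identity $\mathbb E\max_{0\le l\le n}S_l=\sum_{l=1}^n\mathbb ES_l^+/l$ of Kac and Spitzer [16], and the formula $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$. They give
$$qG(\theta)=\sum_{n\ge1}\frac{q^n}n\,\mathbb ES_n^+=\frac L{2m}\sum_k\theta_k+\frac1\pi\int_0^\infty\ln|1+Lz(u)|\,\frac{du}{u^2}.$$
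Since $q\ge1/2$, the linear terms of $F$ are estimated with error $\lesssim L/\sqrt m$. Let $1\le\rho\le\sqrt{\ln m}$ and $v=\ln(2L+1)$. We split the last term as $\mathcal I_0+\mathcal I_1+\mathcal I_2$, at the points $u_0=m^{-1/2}$ and $u_1=\rho/v\ge u_0$.

We estimate $\mathcal I_0(\theta)$ by $\mathcal I_0(y)$. We have
$$\frac{\partial\mathcal I_0}{\partial\theta_k}=\frac L{\pi m}\int_0^{u_0}\operatorname{Im}\big[(1-\mathrm iu\theta_k)^{-2}(1+Lz(u))^{-1}\big]\frac{du}u .$$
The bracket is a characteristic function, because $(1+Lz)^{-1}$ is that of a geometric sum of steps. As $|\int_0^x\sin u\,du/u|\le\pi$ for all $x$, this derivative is bounded by $L/m$. Furthermore, $|1+Lz|\ge1$ implies that
$$\Big|\frac{\partial^2\mathcal I_0}{\partial\theta_k^2}\Big|\le\frac{u_0}\pi\Big(\frac{2L}m+\frac{L^2}{m^2}\Big)\le\frac{u_0L}m .$$
The bias of $\mathcal I_0(y)$ is at most half the supremum of the absolute value of the Laplacian. Both the bias and the standard deviation are therefore at most $L/\sqrt m$.

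In $\mathcal I_1$, we replace $z(u)$ by the projection on the half-plane $\operatorname{Re}z\ge0$ of
$$\hat z(u)=1-\frac1m\sum_k\int_0^{\rho/u}\exp\big(-s+\mathrm iusy_k+u^2s^2/2\big)\,ds .$$
The bias of $\hat z(u)$ is at most $e^{-\rho/u}$. The variance of $\exp(\mathrm iusy_k+u^2s^2/2)$ is $e^{u^2s^2}-1\le u^2s^2e^{\rho^2}$, so that the standard deviation of $\hat z(u)$ is at most $ue^{\rho^2/2}/\sqrt m$. The projection does not increase the error, and $\ln|1+Lz|$ is $L$-Lipschitz on the half-plane. The mean error on $\mathcal I_1$ is thus at most
$$L\int_{u_0}^{u_1}\Big(e^{-\rho/u}+\frac{ue^{\rho^2/2}}{\sqrt m}\Big)\frac{du}{u^2}\le\frac1\rho+\frac L{\sqrt m}\,e^{\rho^2/2}\ln m .$$

We estimate $\mathcal I_2$ by zero, with an error at most $v/u_1=v^2/\rho$. Altogether,
$$r\lesssim\frac{v^2}\rho+\frac L{\sqrt m}\,e^{\rho^2/2}\ln m .$$
The two bounds follow with $\rho=1$ and $\rho^2=\frac12\ln m$, respectively.

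For $L=\sqrt m$, Theorem 3.2 and (14) give $r_0\gtrsim\beta\asymp m^{1/4}$, while $r\lesssim\ln^2m$. For $L=m^{1/8}$ and $0\le c<1$, we have $\Lambda/\nu^c\gtrsim L^{1-c}/\sqrt{\ln m}$, while $r\lesssim\ln^2(2L+1)/\sqrt{\ln m}$. We conclude by letting $m$ tend to infinity. $\square$

Table 1 collects the orders of the coefficient of $\varepsilon$ in the worst-case error. Its first column is $\|\ell\|_2$, by Remark 2.2 and Step 1 in the proof of Theorem 3.3.

| | Rates known to be $\le0$, best substitute | Signs unknown, best rounding | Signs unknown, best substitute |
|---|---|---|---|
| $L=0$ | $m^{-1/2}$ | $1$ | $(\ln m)^{-1/2}$ |
| $L=\sqrt m$ | $1$ | $m^{1/4}$ | between $1$ and $\ln^2m$ |

*Table 1: Orders of the first order error, as $m$ tends to infinity.*
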